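# Blind Source Separation with an Unknown Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a single linear mixture of step functions can be separated when the finite alphabet of the sources is unknown. Suppose that $m\ge2$ sources over $k$ letters produce $k^m$ distinct mixture values. We show that the alphabet, the weights and the sources are always determined if and only if $k$ is prime. For prime $k$, recovery is Lipschitz stable with a constant depending only on $k$ and $m$. Under Gaussian noise this yields honest confidence sets of diameter $O(n^{-1/2})$ for the alphabet and the weights. For composite $k$, even the alphabet $\{0,\dots,k-1\}$ can be ambiguous. With two sources, the set of weights that admit an ambiguity is empty, finite and nonempty, or cofinite, according to the prime factorization of $k$.

## 1. Introduction

This section sets up the question and states the identifiability results. Statistical consequences follow in Section 2, and the proofs are collected in the supplement.

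### 1.1. The separation problem with an unknown alphabet

Behr, Holmes and Munk [2] study observations

$$Y_j=g(x_j)+\sigma\varepsilon_j,\qquad g=\sum_{i=1}^m\omega_if^i,\qquad x_j=\frac{j-1}{n},\quad j=1,\dots,n. \tag{1}$$

The errors are independent standard normal and $\sigma$ is known. The weights lie in
$$\Omega(m)=\Big\{0\le\omega_1\le\dots\le\omega_m:\ \sum_i\omega_i=1\Big\},$$
and the sources $f^i$ are step functions on $[0,1)$ with values in a known finite alphabet. Their closing discussion sets aside the case of an arbitrary unknown alphabet as unidentifiable. We examine that case when the sources pass through every combination of letters, which they call maximal variation.

Write the alphabet as a vector $a=(a_1\le\dots\le a_k)$. A *label* $e\in\{1,\dots,k\}^m$ has the *level*
$$\ell_e(a,\omega)=\sum_i\omega_ia_{e_i}.$$
Let $L(a,\omega)\in\mathbb R^{k^m}$ list the levels in increasing order, with multiplicity. The alphabet separation boundary of [2, 3] is $ASB(a,\omega)=\min_{e\ne e'}|\ell_e-\ell_{e'}|$.

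The unknowns are

1. the alphabet $a$,
2. the weights $\omega$, and
3. a right-continuous step function $\varphi$ with labels as values, which gives the sources $f^i=a_{\varphi_i}$.

Denote the set of these triples by $\Theta(k,m)$. Ties and zero weights are allowed. The sources are deterministic, and we assume nothing about the frequencies or the order of their labels.

**Example 1.1.** Take the copy number alphabet $\{0,\dots,5\}$ of [2], with weights proportional to $(\sqrt2,\sqrt3)$. Let
$$B=\{\sqrt2\,i+\sqrt3\,j:\ i\in\{0,1,2\},\ j\in\{0,1\}\}.$$
Since $(\sqrt2 i+\sqrt3 j)+\sqrt6(\sqrt2 i'+\sqrt3 j')=\sqrt2(i+3j')+\sqrt3(j+2i')$, we have
$$B+\sqrt6\,B=\sqrt2\,\{0,\dots,5\}+\sqrt3\,\{0,\dots,5\}.$$
After normalization, the same 36 levels arise from two different six-letter alphabets, with weights approximately $(0.45,0.55)$ and $(0.29,0.71)$. We shall see that no such example exists with five or seven letters.

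### 1.2. Identifiability and exact recovery

**Definition 1.2.** A triple in $\Theta(k,m)$ is *complete* if its mixture takes $k^m$ distinct values. It is *identifiable* if no other triple in $\Theta(k,m)$ has the same mixture. A pair $(a,\omega)$ is *ambiguous* if $ASB(a,\omega)>0$ and $L(a,\omega)=L(b,\nu)$ for some $(b,\nu)\ne(a,\omega)$.

Completeness means that $ASB>0$ and $\varphi$ is onto, and it can be checked from $g$. A complete triple is identifiable exactly when its pair $(a,\omega)$ is not ambiguous.

**Theorem 1.3 (Identifiability).** *Let $k,m\ge2$. Every complete triple in $\Theta(k,m)$ is identifiable if and only if $k$ is prime. If $k$ is composite, the alphabet $\{0,\dots,k-1\}$ is ambiguous for suitable weights.*

For prime $k$ there is thus no exceptional set. The next result strengthens this to a uniform inverse bound, valid also where letters, weights or levels collide.

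**Theorem 1.4 (Stable recovery of alphabet, weights and sources).** *Let $k$ be prime. There is a constant $C=C(k,m)\ge1$ such that all pairs $(a,\omega)$ and $(b,\nu)$ satisfy*

$$\max\Big\{\|a-b\|_\infty,\ (a_k-a_1)\|\omega-\nu\|_\infty,\ \max_e|\ell_e(a,\omega)-\ell_e(b,\nu)|\Big\}\le C\,\|L(a,\omega)-L(b,\nu)\|_\infty. \tag{2}$$

*Moreover, let $(a,\omega,\varphi)$ be complete with $ASB\ge\delta$, and let $(b,\nu,\psi)\in\Theta(k,m)$ be arbitrary. If their mixtures satisfy $\sup_x|g(x)-\tilde g(x)|\le\epsilon<\delta/(C+1)$, then*

1. *$\|a-b\|_\infty\le C\epsilon$ and $\|\omega-\nu\|_\infty\le C\epsilon/(a_k-a_1)$, and*
2. *$\psi=\varphi$.*

The radius of exact recovery is linear in $\delta$, as it is for a known alphabet in [2].

Composite sizes split into two classes. An integer $k$ is *powerful* if $p^2\mid k$ for every prime $p\mid k$. Let $\mathcal E(k,m)$ be the set of $\omega\in\Omega(m)$ for which $(a,\omega)$ is ambiguous for some alphabet of size $k$.

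**Theorem 1.5 (Exceptional weights).** *Let $k,m\ge2$.*

1. *If $k$ is not powerful and $\omega\in\mathcal E(k,m)$, then for every $i$ there are $j\ne i$ and an integer $N\ge1$ with $(\omega_i/\omega_j)^N\in\mathbb Q$.*
2. *The set $\mathcal E(k,2)$ is empty if $k$ is prime. It is finite and nonempty if $k$ is composite but not powerful. It contains all but finitely many points of $\Omega(2)$ if $k$ is powerful.*

Part 1 explains the square roots in Example 1.1.

**Remark 1.6 (Separability is not enough).** For generic $1<s<t$, the seven numbers $0,1,s,t,s+t,st,st+1$ belong both to $\{0,1,s\}+t\{0,1,s\}$ and to $\{0,1,t\}+s\{0,1,t\}$. A mixture with these seven values has two representations, each separable in the sense of [2]. So the negative assessment in [2] is correct under the variability assumption used there, even when seven of the nine levels are seen.

### 1.3. Methodology: first approaches

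Encode the alphabet by $F=\sum_jX^{a_j}$. Counting every level once gives the product $\prod_iF(X^{\omega_i})$, and the task is to recover its factors.

For prime $k$, these factors cannot be split further into sums with nonnegative integer coefficients. This does not imply uniqueness. For example, $F_y=1+x+y(1+x+x^2)$ and
$$G_y=(1-x+x^2)F_y=1+x^3+y(1+x^2+x^4)$$
both have five terms, and $F_yG_{y'}=G_yF_{y'}$. A proof must therefore use that the factors are dilates of one another.

We factor over $\mathbb Z$ and follow the single irreducible factor whose coefficient sum is divisible by $k$. It may split when finer exponents are admitted, but its width divided by its logarithmic Mahler measure does not change. This ratio reveals the weights. If the measure is zero, the alphabet is a scaled complete residue system modulo $k$, and a second factorization, in the group ring of the weights, takes over.

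For semialgebraic maps on compact sets, injectivity guarantees only a Hölder inverse. To obtain (2) we prove injectivity over every ring $\mathbb R[z]/(z^{r+1})$ and apply curve selection.

### 1.4. Related work

For a known alphabet, Behr and Munk [3] characterize identifiability and give a recursive reconstruction of the weights. Stable recovery and inference in (1) are due to [2], and minimax theory for several mixtures to [4]. Unknown discrete inputs are treated in blind deconvolution, for instance in [11], where a single input passes through an invertible filter. We know of no earlier identifiability criterion for (1) with an unknown alphabet.

The closest algebraic result is by van de Woestijne [14]. He classifies, partly by computer, the nonunique factorizations of polynomials with nonnegative integer coefficients and at most ten terms. His uniqueness results for four and nine terms essentially contain the cases $m=2$, $k\le3$ of Theorem 1.3. The six-term identity that we use for powerful $k$ is classical and is discussed there.

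Factorization of exponential sums goes back to Ritt [12]. Tracking factors by their value at $1$ is familiar from the relabelling of dice [10]. Dobrowolski and Smyth [7] obtain a different prime–composite dichotomy, for $k$-term products of cyclotomic polynomials. Inverse Lipschitz bounds for sorted linear maps appear in [1], whereas our map is bilinear before sorting. The multiscale construction below is taken from [2, 8, 9].

## 2. Method and theory

### 2.1. Confidence region

Let $\Theta_\lambda(k,m)$ consist of the triples whose label function has segments (maximal intervals of constancy) of length at least $\lambda$. Put $\operatorname{pen}(s)=\sqrt{2+2\ln(n/s)}$ and

$$T_n(Y,\tilde g)=\max\left\{\frac{\big|\sum_{l=i}^j(Y_l-\tilde g(x_l))\big|}{\sigma\sqrt{j-i+1}}-\operatorname{pen}(j-i+1)\right\},$$

where the maximum runs over the intervals $[x_i,x_j]$ on which $\tilde g$ is constant. Let $q$ be the positive part of the $(1-\alpha)$-quantile of $T_n(\sigma\varepsilon,0)$. For fixed $\alpha$ it is bounded in $n$ [8]. Define

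$$\mathcal C_{1-\alpha}=\{(b,\nu,\psi)\in\Theta_\lambda(k,m):\ \text{its mixture }\tilde g\text{ satisfies }T_n(Y,\tilde g)\le q\}.$$

Since $T_n(Y,g)\le T_n(\sigma\varepsilon,0)$, this region covers every true triple in $\Theta_\lambda(k,m)$ with probability at least $1-\alpha$, for every $n$. Any of its members can serve as an estimator.

### 2.2. Consistency and rates

Assume $h=\lfloor n\lambda/2\rfloor\ge1$ and put $\epsilon_n=2\sigma(q+\operatorname{pen}(h))/\sqrt h$.

**Theorem 2.1.** *Let $k$ be prime, and let the true triple $(a,\omega,\varphi)\in\Theta_\lambda(k,m)$ be complete with $ASB\ge\delta>(C+1)\epsilon_n$. With probability at least $1-\alpha$, it belongs to $\mathcal C_{1-\alpha}$ and every $(b,\nu,\psi)\in\mathcal C_{1-\alpha}$ has the following properties.*

1. *$\|a-b\|_\infty\le C\epsilon_n$ and $\|\omega-\nu\|_\infty\le C\epsilon_n/(a_k-a_1)$.*
2. *$\psi$ and $\varphi$ have the same number of segments and the same sequence of labels.*
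3. *Corresponding change points differ by at most $n^{-1}\{1+16\sigma^2(q+\operatorname{pen}(1))^2/\delta^2\}$.*

*On the same event, $k^m$ is the smallest prime power $k'^{m'}$, with $k'$ prime, for which the region built from $\Theta_\lambda(k',m')$ is nonempty.*

**Remark 2.2 (Rates).** Fix $\alpha,\lambda,\delta$ and $\sigma$. The alphabet and the weights are then recovered at rate $n^{-1/2}$, and the change points at rate $\ln(n)/n$. The first rate is optimal, since the model contains the Gaussian location family obtained by shifting all letters. The second is within a logarithm of the sampling rate. By the last assertion, neither $k$ nor $m$ needs to be known, provided $k$ is known to be prime. For composite $k$, Theorem 1.3 gives distinct complete triples with the same law, so no estimator is consistent at all of them.

## 3. Computational issues

Without noise, a branching version of the recursion in [3] lists all representations of a complete mixture, for any $k$. Subtract the smallest level, so that $a_1=0$, and put $c_{ij}=\omega_ia_j$. The smallest positive level is $c_{12}$.

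Suppose that $c_{i2}$ is known for $i\le s$ and $c_{1j}$ for $j\le t$. Since $c_{ij}=c_{i2}c_{1j}/c_{12}$, we know every level whose label has $e_i\le t$ for $i\le s$ and $e_i=1$ for $i>s$. By monotonicity, the smallest remaining level is $c_{s+1,2}$ or $c_{1,t+1}$. Try both.

There are $\binom{k+m-3}{m-1}\le k^{m-1}$ paths from $(s,t)=(1,2)$ to $(m,k)$. Each gives at most one candidate, because $a_2=\sum_ic_{i2}$, and the candidate can be checked against the levels. The number of arithmetic operations and comparisons is therefore polynomial in $k^m$. For prime $k$ exactly one pair survives. We make no corresponding efficiency claim for computing $\mathcal C_{1-\alpha}$.

## 4. Conclusion and discussion

When all levels are observed, an alphabet of prime size need not be known in advance: it is identifiable together with the weights and sources, and estimable at the parametric rate. Three questions remain open. Our proof gives no numerical value for $C(k,m)$. Theorem 1.5 restricts the ambiguous pairs for composite $k$ but does not list them. Finally, we do not know how many levels may be missing when $k$ or $m$ is large.

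## Supplement: proofs

### S1. Factorization and the scale of an alphabet

Fix $r\ge0$ and let $\mathcal R=\mathbb R[z]/(z^{r+1})$, so that $r=0$ gives $\mathbb R$. Write $\operatorname{ord}t$ for the lowest power of $z$ in $t$, with $\operatorname{ord}0=\infty$. Call $t$ positive if its lowest nonzero coefficient is positive. This makes $\mathcal R$ a totally ordered real vector space in which products of nonnegative elements are nonnegative. The units are the elements of order $0$. Multiplication by a positive unit is an increasing bijection, and positive elements of equal order differ by such a factor.

Let $\mathbb Z[\mathcal R]$ be the domain of finite sums $F=\sum_\gamma c_\gamma X^\gamma$ with $c_\gamma\in\mathbb Z$ and $\gamma\in\mathcal R$. We write
$$F(1)=\sum c_\gamma,\qquad F_t=\sum c_\gamma X^{t\gamma},\qquad U_N(\gamma)=\sum_{j=0}^{N-1}X^{j\gamma}.$$
A *lattice* is a finitely generated additive subgroup $\Lambda\subset\mathcal R$. The ring $\mathbb Z[\Lambda]$ is a Laurent polynomial ring. It has unique factorization, and its units are $\pm X^\gamma$. Prime integers count as irreducible factors.

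For $F\ne0$, the *width* $\operatorname{wd}(F)$ is its largest minus its smallest exponent. The logarithmic Mahler measure $\mu(F)$ is the Haar average of $\ln|\sum c_\gamma\chi(\gamma)|$ over the characters $\chi$ of a lattice containing the exponents. It does not depend on that lattice. Both quantities are additive under products. We use the following form of Kronecker's theorem, where $\Phi_N$ is the $N$th cyclotomic polynomial.

> **Theorem (Boyd [6], Smyth [13]).** Every nonzero $F\in\mathbb Z[\Lambda]$ has $\mu(F)\ge0$. Equality holds if and only if $F$ is a unit times a product of factors $\Phi_N(X^\gamma)$ with $0\ne\gamma\in\Lambda$.

Changing the unit, we may take $\gamma>0$. Recall that, for $N\ge2$, $\Phi_N(1)=p$ if $N$ is a power of a prime $p$, and $\Phi_N(1)=1$ otherwise.

**Lemma S1.** *Let $\Lambda\subset\Lambda'$ be lattices, let $K$ be irreducible in $\mathbb Z[\Lambda]$, and let $D$ be a nonunit divisor of $K$ in $\mathbb Z[\Lambda']$. Then $(\operatorname{wd}D,\mu(D))=\kappa\,(\operatorname{wd}K,\mu(K))$ for a rational $\kappa>0$.*

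*Proof.* Adjoining independent variables preserves irreducibility, so we may assume that $\Lambda$ has finite index $N$ in $\Lambda'$. For a character $\chi$ of $\Lambda'/\Lambda$, let $D^\chi$ arise from $D$ by the twist $X^\gamma\mapsto\chi(\gamma)X^\gamma$.

The norm $\prod_\chi D^\chi$ has algebraic integer coefficients and is fixed by all twists and Galois conjugations. Hence it lies in $\mathbb Z[\Lambda]$. The norm is multiplicative and sends $K$ to $K^N$, so the norm of $D$ is a unit times $K^s$ for some $s\ge0$.

Twisting preserves width and Mahler measure. Thus $N\operatorname{wd}D=s\operatorname{wd}K$ and $N\mu(D)=s\mu(K)$. If $s=0$, then $D=\pm X^\gamma$, which is excluded. ∎

Fix a prime $p$. Call $F$ *admissible* if $p$ divides $F(1)$ exactly once. In any lattice containing its exponents, $F$ then has exactly one irreducible factor $K$ with $p\mid K(1)$. Define the *scale*

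$$\operatorname{sc}(F)=\begin{cases}\operatorname{wd}(K)/\mu(K)\in\mathcal R,&\mu(K)>0,\\ \infty,&\mu(K)=0.\end{cases}$$

In a larger lattice the distinguished factor divides $K$. By Lemma S1, the scale is therefore independent of the lattice.

A *residue polynomial* is a sum of $p$ monomials in $\mathbb Z[x]$ whose exponents include $0$, have greatest common divisor $1$, and represent every class modulo $p$.

**Lemma S2.**

(a) *If $F$ is admissible and $t$ is a positive unit, then $\operatorname{sc}(F_t)=t\operatorname{sc}(F)$, where $t\cdot\infty=\infty$.*

(b) *If two products of admissible sums are equal, their factors have the same multiset of scales.*

*Now let $F=\sum_{j=1}^pX^{\gamma_j}$ with $0=\gamma_1\le\dots\le\gamma_p$.*

(c) *If $\operatorname{sc}(F)\neq\infty$, then $\operatorname{ord}\operatorname{sc}(F)=\operatorname{ord}\gamma_p$.*

(d) *If $\operatorname{sc}(F)=\infty$, then $F=F^\circ(X^\gamma)$ for a residue polynomial $F^\circ$ and some $\gamma>0$.*

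*Proof.* For (a), multiplication by $t$ is an increasing isomorphism $\Lambda\to t\Lambda$. For (b), work in a common lattice. The distinguished factors are exactly those irreducible factors of the product whose coefficient sum is divisible by $p$.

For (c), we have $0\le\operatorname{wd}K\le\gamma_p$, which settles the case $\gamma_p=0$. Otherwise put $d=\operatorname{ord}\gamma_p$ and suppose that $\operatorname{ord}\operatorname{wd}K>d$. Reduce all exponents modulo $z^{d+1}$. Then $K$ becomes $\pm pX^\gamma$, so all coefficients of the image of $F$ are divisible by $p$. They are nonnegative and sum to $p$, so the image has one term. But the exponents $0$ and $\gamma_p$ remain distinct, a contradiction.

For (d), Kronecker's theorem shows that $K$ is a unit times $\Phi_{p^s}(X^{\gamma'})=U_p(\gamma)$, where $\gamma=p^{s-1}\gamma'>0$. The part of $F$ on each coset of $\mathbb Z\gamma$ is divisible by $U_p(\gamma)$, so its coefficient sum is divisible by $p$. Hence only the coset of $0$ occurs, and $F=F_*(X^\gamma)$ with $F_*\in\mathbb Z[x]$ divisible by $\Phi_p$. The $p$ exponents of $F_*$ are thus equidistributed modulo $p$. Their greatest common divisor is prime to $p$, and dividing by it gives $F^\circ$. ∎

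**Lemma S3.** *Let $F,G\ne0$ have nonnegative coefficients, and let $t_1,\dots,t_s$ be positive units, $s\ge1$. If $\prod_iF_{t_i}=\prod_iG_{t_i}$, then $F=G$.*

*Proof.* The difference of the products is
$$\sum_i(F-G)_{t_i}\prod_{j<i}F_{t_j}\prod_{j>i}G_{t_j}.$$
If $F\ne G$, the lowest term of every summand has the sign of the lowest term of $F-G$. The sum therefore cannot vanish. ∎

### S2. The cyclotomic case

Let $0\ne F\in\mathbb Z[\mathbb R]$. By Lemma S1, the product of its irreducible factors of measure zero is independent of the lattice, up to a unit. By Kronecker's theorem and Möbius inversion, it is a unit times a finite product $\prod_{t>0}(1-X^t)^{c_t}$ with $c_t\in\mathbb Z$. The $c_t$ are unique, as one sees from the smallest $t$ at which two such expressions differ. Set
$$P_F=\sum_tc_t\langle t\rangle\in\mathbb Z[\mathbb R_{>0}],$$
where multiplication in this group ring is $\langle s\rangle\langle t\rangle=\langle st\rangle$. For $t,\gamma>0$,

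$$P_{FG}=P_F+P_G,\qquad P_{F_t}=\langle t\rangle P_F,\qquad P_{\Phi_N(X^\gamma)}=\langle N\gamma\rangle\prod_{p'\mid N}\big(1-\langle p'\rangle^{-1}\big), \tag{3}$$

where $p'$ runs over primes. Consequently, an identity $\prod_iF_{t_i}=\prod_iG_{t'_i}$ with positive real $t_i,t_i'$ implies

$$WP_F=VP_G,\qquad W=\sum_i\langle t_i\rangle,\quad V=\sum_i\langle t'_i\rangle. \tag{4}$$

**Lemma S4.** *Let $F,G$ be residue polynomials and let $\gamma_i,\gamma_i'\in\mathcal R$ be positive. If $\prod_iF(X^{\gamma_i})=\prod_iG(X^{\gamma'_i})$, then the multisets $\{\gamma_i\}$ and $\{\gamma_i'\}$ agree.*

*Proof.* Work in a common lattice. An irreducible factor of $F(X^\gamma)$ has at least two terms, because $F$ has a coefficient $1$. Its exponents differ by elements of $\mathbb Q\gamma$, because Newton polytopes add under products. The same holds for $G$. By unique factorization the identity splits into one identity for each line $\mathbb Q\gamma$. No extra units occur, since all products have lowest term $1$. After rescaling, we may thus assume that all $\gamma_i,\gamma_i'$ are positive integers.

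We claim that $\Phi_N\mid F$ and $p\mid N$ force $N=p$. Let $\xi$ be a primitive $N$th root of unity.

If $p^2\mid N$, then $1,\xi,\dots,\xi^{p-1}$ is a basis of $\mathbb Q(\xi)$ over $\mathbb Q(\xi^p)$. Every coordinate of $F(\xi)$ in this basis is a root of unity, so $F(\xi)\neq0$.

Otherwise $\xi=\zeta\eta$, where $\zeta$ has order $p$ and $\eta$ has order $N/p$, prime to $p$. Since $\Phi_p$ is irreducible over $\mathbb Q(\eta)$, the equation $F(\xi)=0$ forces $\eta^d$ to be the same for all exponents $d$ of $F$. These include $0$ and have greatest common divisor $1$, so $\eta=1$. This proves the claim.

As $F(1)=p$, the factor $\Phi_p$ occurs exactly once and $\Phi_1$ does not occur. Regard the symbols $\langle p'\rangle$, for $p'$ prime, as independent variables. By (3),
$$P_F=\langle p\rangle-S_F,\qquad P_G=\langle p\rangle-S_G,$$
where $S_F,S_G$ are integer polynomials in the other variables. Moreover, $P_F$ vanishes when all variables equal $1$.

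Being monic of degree one in $\langle p\rangle$, the polynomial $P_F$ is prime. It does not divide $V$, whose coefficient sum is positive. By (4) it divides $P_G$. Hence $P_F=P_G$ and $W=V$. ∎

### S3. Proof of Theorem 1.4

Let $k=p$ be prime. A *normalized pair* over $\mathcal R$ consists of $0=a_1\le\dots\le a_p=1$ and $0\le\omega_1\le\dots\le\omega_m$ with $\sum_i\omega_i=1$.

**Proposition S5.** *For every $r\ge0$, a normalized pair over $\mathcal R$ is determined by its multiset of levels.*

*Proof.* Let $(a,\omega)$ and $(b,\nu)$ have the same levels. With $F=\sum_jX^{a_j}$ and $G=\sum_jX^{b_j}$, this means

$$\prod_iF_{\omega_i}=\prod_iG_{\nu_i}. \tag{5}$$

Call a weight *small* if it is not a unit. We use induction on $r$.

*Step 1: the small weights of $\omega$ and $\nu$ agree, and so do their factors in (5).*

If $r=0$, small weights are zero and contribute the factor $p$. Every other factor has at least two terms, with positive coefficients summing to $p$, and is therefore primitive. Gauss's lemma shows that the numbers of zero weights agree.

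Let $r\ge1$. By induction, $a\equiv b$ and $\omega\equiv\nu$ modulo $z^r$. Thus both pairs have the same set $I$ of small indices, and $F_t=G_t$ for every nonunit $t$. It remains to compare the weights indexed by $I$.

Suppose first that $a_2$, and hence $b_2$, is a unit. Keeping the terms of (5) with nonunit exponents gives
$$\prod_{i\in I}F_{\omega_i}=\prod_{i\in I}F_{\nu_i}.$$
Unless all these weights vanish, the least positive exponent on each side is $a_2$ times its least positive weight. These two weights agree. Cancel their factors and repeat.

Suppose next that $a_2$ is not a unit. For $t>0$ we have $\operatorname{ord}(ta_2)>\operatorname{ord}t$. Hence the exponents $ta_2$ and $ta_p=t$ cannot both be positive integer multiples of one $\gamma>0$. By Lemma S2(d), $\operatorname{sc}(F_t)\ne\infty$. Also $\operatorname{sc}(F_0)=0$. By Lemma S2(c),
$$\operatorname{ord}\operatorname{sc}(F_t)=\operatorname{ord}t\qquad(t\ge0),$$
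and the same holds for $G$. Comparing the nonunit scales in (5) gives
$$\{\operatorname{sc}(F_{\omega_i})\}_{i\in I}=\{\operatorname{sc}(F_{\nu_i})\}_{i\in I}$$
as multisets.

Finally, $t\mapsto\operatorname{sc}(F_t)$ is injective on $t\ge0$. Indeed, equal scales at $t$ and $t'$ force equal orders, so $t'=ut$ for a positive unit $u$. Lemma S2(a) gives $(u-1)\operatorname{sc}(F_t)=0$. As $\operatorname{sc}(F_t)$ is a unit multiple of $t$, we get $(u-1)t=0$. This completes Step 1.

*Step 2: the remaining weights and the alphabets agree.*

Cancel the small factors in (5). The remaining weights are positive units, and their sums on the two sides equal the same unit. By Lemma S2(a,b), the scales of $F$ and $G$ are both finite or both infinite.

If they are finite, they are units by Lemma S2(c), and
$$\{\omega_i\operatorname{sc}(F)\}=\{\nu_i\operatorname{sc}(G)\}$$
over the remaining indices.

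If they are infinite, write $F=F^\circ(X^\gamma)$ and $G=G^\circ(X^{\gamma'})$ as in Lemma S2(d). Here $\gamma,\gamma'$ are positive rationals, since $a_p=b_p=1$. Lemma S4 gives $\{\gamma\omega_i\}=\{\gamma'\nu_i\}$.

In either case the two remaining multisets of weights are proportional. Their sums agree, so they are equal. Lemma S3 now gives $F=G$. ∎

*Proof of (2).* Let $\Pi$ be the compact polytope of real normalized pairs. Recall that
$$\|L(\theta)-L(\theta')\|_\infty=\min_\pi\max_e|\ell_e(\theta)-\ell_{\pi(e)}(\theta')|,$$
where $\pi$ runs over permutations of the labels. We claim that some $C_0$ satisfies

$$\|\theta-\theta'\|_\infty\le C_0\|L(\theta)-L(\theta')\|_\infty\qquad(\theta,\theta'\in\Pi). \tag{6}$$

If not, then for some $\pi$ the semialgebraic set
$$Z=\Big\{(\theta,\theta',s)\in\Pi^2\times(0,1]:\ \theta\ne\theta',\ \max_e|\ell_e(\theta)-\ell_{\pi(e)}(\theta')|\le s\|\theta-\theta'\|_\infty\Big\}$$
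has a closure point with $s=0$. The curve selection lemma [5, Proposition 8.1.13] states that every closure point of a semialgebraic set is the value at $0$ of a real analytic curve on $(-1,1)$ that maps $(0,1)$ into the set. Take such a curve $(\theta(z),\theta'(z),s(z))$.

Let $r<\infty$ be the order of vanishing of $\theta-\theta'$ at $0$. Since $s(0)=0$,
$$\ell_e(\theta(z))-\ell_{\pi(e)}(\theta'(z))=O(z^{r+1})\qquad\text{for all }e.$$
Weak inequalities valid for small $z>0$ pass to Taylor truncations. The truncations of $\theta$ and $\theta'$ are therefore distinct normalized pairs over $\mathbb R[z]/(z^{r+1})$ with the same levels. This contradicts Proposition S5 and proves (6).

For general pairs put $\epsilon=\|L(a,\omega)-L(b,\nu)\|_\infty$ and $\rho=a_k-a_1$. The extreme levels give $|a_1-b_1|\le\epsilon$ and $|a_k-b_k|\le\epsilon$, which settles the case $\rho=0$.

If $\rho>0$, write $b=b_1+(b_k-b_1)b^\circ$ with $b^\circ$ normalized, and put $b^*=a_1+\rho b^\circ$. Then $\|b-b^*\|_\infty\le\epsilon$, so $\|L(a,\omega)-L(b^*,\nu)\|_\infty\le2\epsilon$. Rescaling (6) gives
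$$\|a-b\|_\infty\le(2C_0+1)\epsilon,\qquad \rho\|\omega-\nu\|_\infty\le2C_0\epsilon.$$
Also $|\ell_e(a,\omega)-\ell_e(b,\nu)|\le\|a-b\|_\infty+m\rho\|\omega-\nu\|_\infty$. Thus (2) holds with $C=(m+1)(2C_0+1)$. ∎

The two numbered assertions of Theorem 1.4 follow from (2) and the next lemma.

**Lemma S6.** *Let $k$ be prime, $ASB(a,\omega)\ge\delta$ and $\epsilon<\delta/(C+1)$. Suppose that every level of $(a,\omega)$ is within $\epsilon$ of a level of $(b,\nu)$. Then $\|L(a,\omega)-L(b,\nu)\|_\infty\le\epsilon$, and*
$$|\ell_e(a,\omega)-\ell_{e'}(b,\nu)|>\delta/2>\epsilon\qquad(e\ne e').$$

*Proof.* The $k^m$ closed intervals of radius $\epsilon$ around the levels of $(a,\omega)$ are disjoint. Each therefore contains exactly one entry of $L(b,\nu)$, which proves the first claim. If $\ell_{e'}(b,\nu)$ lies in the interval around $\ell_e(a,\omega)$, then (2) gives
$$|\ell_e(a,\omega)-\ell_{e'}(a,\omega)|\le(C+1)\epsilon<\delta,$$
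so $e=e'$. For $e\ne e'$, the distance in the second claim is thus at least $\delta-\epsilon>\delta/2$. ∎

### S4. Proof of Theorem 1.3

For prime $k$, apply (2).

For composite $k$, put $F=U_k(1)$. It suffices to find an identity $\prod_iF_{t_i}=\prod_iG_{t_i'}$ with $m$ positive weights on each side and $k^m$ distinct exponents, where $G$ has $k$ terms whose exponents are not equally spaced. Indeed, let $T=\sum t_i$ and $T'=\sum t'_i$. Then $\{0,\dots,k-1\}$ with weights $t_i/T$ has the same levels as the exponents of $G_{T'/T}$ with weights $t'_i/T'$. We repeatedly use
$$U_u(\gamma)U_v(u\gamma)=U_{uv}(\gamma).$$

*Case 1: $k=u^s$ with $u,s\ge2$.* Let $G=\prod_{j=0}^{s-1}U_u(u^{mj})$. Grouping base-$u$ digits in two ways gives
$$\prod_{i=0}^{m-1}F_{k^i}=U_{k^m}(1)=\prod_{i=0}^{m-1}G_{u^i}.$$
The exponents of $G$ begin $0,1,\dots,u-1,u^m$, so they are not equally spaced.

*Case 2: $k=uv$ with $u,v\ge2$, and $k$ is not a perfect power.* Put $\beta=k^{1/m}$, which has degree $m$ over $\mathbb Q$. Let $G=U_v(1)U_u(v/\beta)$. Since $\beta^{m-1}=u\cdot v/\beta$,

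$$\prod_{i=0}^{m-1}G_{\beta^i}=U_u(v/\beta)\,U_v(\beta^{m-1})\prod_{i=0}^{m-2}U_v(\beta^i)U_u(v\beta^i)=F_{\beta^{m-1}/u}\prod_{i=0}^{m-2}F_{\beta^i}.$$

The weights on the right are linearly independent over $\mathbb Q$, so there are $k^m$ distinct exponents. The exponents of $G$ include $0$, $1$ and the irrational number $v/\beta$, so they are not equally spaced. ∎

### S5. Proof of Theorem 1.5

*Part 1.* Choose a prime $p$ dividing $k$ exactly once, and work over $\mathcal R=\mathbb R$. Let
$$H=\{t>0:\ t^N\in\mathbb Q\text{ for some integer }N\ge1\}.$$
Suppose that $ASB(a,\omega)>0$, that $L(a,\omega)=L(b,\nu)$, and that some $\omega_i$ is the only weight of $\omega$ in its coset of $H$. We show that the two pairs agree.

Shift so that $a_1=b_1=0$. All weights are positive, and (5) holds with admissible sums $F,G$ whose nonzero coefficients are $1$. By Lemma S3 it is enough to prove that $\omega$ and $\nu$ are proportional, since both sum to $1$.

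If the scales of $F$ and $G$ are finite, they are positive, because neither sum has a nonunit integer factor. Proportionality then follows from Lemma S2(a,b). So assume that both scales are infinite.

The group $\Gamma=\mathbb R_{>0}/H$ is torsion-free, so it has a compatible total order and $\mathbb Q[\Gamma]$ is a domain. Let a bar denote the projection $\mathbb Z[\mathbb R_{>0}]\to\mathbb Q[\Gamma]$. Extend the $p$-adic valuation to a homomorphism $v_p:\mathbb R_{>0}\to\mathbb Q$, and define an additive map by $\partial\langle t\rangle=v_p(t)\overline{\langle t\rangle}$. It satisfies
$$\partial(DE)=\bar D\,\partial E+\bar E\,\partial D.$$

By (3), a factor $\Phi_N(X^\gamma)$ with $N\ge2$ contributes $0$ to $\bar P_F$. It contributes $\overline{\langle\gamma\rangle}$ to $\partial P_F$ if $N$ is a power of $p$, and $0$ otherwise. Exactly one irreducible factor of $F$ is of the former kind, and likewise for $G$. Hence $\bar P_F=\bar P_G=0$, while $\partial P_F$ and $\partial P_G$ are monomials.

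Apply (4) with $W=\sum\langle\omega_j\rangle$ and $V=\sum\langle\nu_j\rangle$. In the group ring of a suitable finitely generated subgroup, write $W=DW'$ and $V=DV'$ with $W',V'$ coprime. Then
$$P_F=V'E,\qquad P_G=W'E$$
for some $E$. Since $\bar V\neq0$, we have $\bar V'\ne0$, and so $\bar E=0$. Thus $\partial P_F=\bar V'\partial E$ and $\partial P_G=\bar W'\partial E$. It follows that $\bar V'$ and $\bar W'$ each have a single term.

For a nonzero element of either group ring, let $\operatorname{spr}\in\Gamma$ be the ratio of the largest to the smallest coset meeting its support. This quantity is multiplicative and at least $1$. As $V$ has nonnegative coefficients,
$$\operatorname{spr}(D)\operatorname{spr}(V')=\operatorname{spr}(V)=\operatorname{spr}(\bar V)=\operatorname{spr}(\bar D)\le\operatorname{spr}(D).$$
So $V'$ is supported on one coset of $H$. The same holds for $W'$.

Restrict $W=DW'$ to the coset of $\omega_i$. This gives $\langle\omega_i\rangle=D_*W'$, where $D_*$ is the part of $D$ on one coset. Hence $D_*$ and $W'$ are units.

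Now $D_*V'$ is the part of $V$ on one coset, so it has nonnegative integer coefficients. Since $V$ and $W$ both have coefficient sum $m$, the coefficient sums of $V'$ and $W'$ agree. Therefore $D_*V'$ has coefficient sum $1$ and equals some $\langle t\rangle$. Thus $V=\langle t/\omega_i\rangle W$, which is the required proportionality.

*Part 2.* By the Tarski–Seidenberg theorem, $\mathcal E(k,2)$ is a semialgebraic subset of the segment $\Omega(2)$. It is therefore a finite union of points and intervals. If $k$ is not powerful, it is countable by Part 1, and hence finite. By Theorem 1.3 it is empty exactly for prime $k$.

If $k$ is powerful, write $k=u^2v^3$ with $u,v\ge1$. Let $y>1$ be transcendental and let $x>0$ be transcendental over $\mathbb Q(y)$. Put
$$F=U_u(1)U_u(y)\,U_v(x)U_v(xy)U_v(xy^2),$$
$$G=U_u(1)U_u(y^3)\,U_v(x)U_v(xy^2)U_v(xy^4).$$
Then
$$F\,F_{y^3}=\prod_{j\in\{0,1,3,4\}}U_u(y^j)\prod_{j=0}^5U_v(xy^j)=G\,G_y.$$
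The ten arguments in the middle are linearly independent over $\mathbb Q$, so there are $k^2$ distinct exponents. The weight ratios $y^3$ and $y$ differ. Hence $\mathcal E(k,2)$ contains every $\omega$ for which $\omega_2/\omega_1$ is transcendental. Its complement is countable and semialgebraic, and therefore finite. ∎

### S6. Proof of Theorem 2.1

Work on the event $T_n(Y,g)\le q$, and let $\tilde g$ be the mixture of a member of the region. If $g$ and $\tilde g$ are constant on an interval containing at least $s\ge1$ design points, the triangle inequality gives

$$|g-\tilde g|\le2\sigma\,\frac{q+\operatorname{pen}(s)}{\sqrt s}\quad\text{on that interval.} \tag{7}$$

Call a segment of $\varphi$ and a segment of $\psi$ *partners* if they overlap in length at least $\lambda/2$. Every segment has a partner, since it either meets at most two segments of the other function or contains one. The overlap of partners contains at least $h$ design points. By (7), their levels differ by at most $\epsilon_n$.

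By completeness, every true level is within $\epsilon_n<\delta/2$ of a value of $\tilde g$. So $\tilde g$ takes at least $k^m$ values. This argument applies to candidates from any $\Theta_\lambda(k',m')$ and proves the final assertion.

For candidates from $\Theta_\lambda(k,m)$, Lemma S6 and (2) give assertion 1 and show that partners have equal labels. If a segment had two partners, every segment between them would also be its partner. Two adjacent segments would then have the same label, which is impossible. Partnership is therefore a bijection. It preserves order because partners intersect. This proves assertion 2.

Let $\tau_j$ and $\tilde\tau_j$ be corresponding change points. Since the $(j-1)$th segments intersect, as do the $j$th, both label functions are constant between $\tau_j$ and $\tilde\tau_j$, with different labels. There $|g-\tilde g|>\delta/2$ by Lemma S6. By (7), this interval contains at most $16\sigma^2(q+\operatorname{pen}(1))^2/\delta^2$ design points, which gives assertion 3. ∎
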